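# A necessary and sufficient maximum principle for partially observed stochastic evolution systems with a universal sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a stochastic evolution equation observed through an infinite-dimensional signal in independent white noise. The coefficients are deterministic, bounded and smooth in the state, and the control set is a compact metric space. The control acts on the drift and diffusion of the state, but not on the observation function. We assume that the state is irreducible, uniformly in the control, and that the sensor is *universal*: affine combinations of its channels approximate every bounded Lipschitz function, boundedly and uniformly on compact sets. Without any convexity, we prove that a control is globally optimal if and only if it satisfies the general maximum principle and one further identity for the scalar adjoint equation. Moreover, a sequence of controls is minimizing if and only if the defect in these two conditions tends to zero. Universal sensors can be arbitrarily weak. In contrast, for every sensor with finitely many channels, fewer than the dimension of the state, there is a problem for which the characterization fails.

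**Mathematics Subject Classification.** 93E20, 93E11, 60H15, 49K45.

**Keywords and phrases.** Maximum principle, global optimality, partial observation, stochastic evolution equation, infinite-dimensional observation.

## 1. Introduction

This paper concerns the minimization of

$$\mathcal J(u)=\mathbb E^u\Big[\int_0^T g(t,x_t,u_t)\,dt+c(x_T)\Big] \tag{1.1}$$

when the state, with values in a Hilbert space $H$, obeys

$$dx_t=(Ax_t+a(t,x_t,u_t))\,dt+b(t,x_t,u_t)\,dW_1(t), \tag{1.2}$$

and the controller sees only

$$y_t=\int_0^t h(x_s)\,ds+W_2(t). \tag{1.3}$$

We call $h$ the *sensor*. It takes values in a Hilbert space $V_2$. We ask whether the maximum principle can certify that a control is optimal.

As a necessary condition, the principle is well developed. Peng [2] treated controlled diffusion coefficients and nonconvex control sets, and his theorem was carried over to evolution equations in [3–5]. For partial observation, Bensoussan [6] and Haussmann [7] used the Zakai equation, and Li and Tang [8] used the Girsanov transformation. Wu and Yang [1], whose paper is our starting point, proved the general principle with both state and observation infinite-dimensional. Recent necessary conditions also cover SPDEs with jumps [9] and hidden Markov chains [10].

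Much less is known about sufficiency. The usual theorems need a convex Hamiltonian and terminal cost. The likelihood factor interferes with convexity, and the theorem in [11], for example, also takes the observation drift independent of the state. Dynamic programming gives exact criteria [10, 12], but they involve the unknown value function. Information relaxation gives lower bounds through a separate dual problem [13]. For linear-quadratic-Gaussian control, the absence of spurious local minima was recently proved in [14]. We know of no earlier characterization of optimality for nonconvex problems (1.1)–(1.3) by the adjoint processes of the candidate control alone.

We show that an infinite-dimensional observation makes such a characterization possible. Let $\bar u$ be a control, $\mathcal H_t$ its conditional Hamiltonian, and $z_2$ the coefficient of $dW_2$ in its scalar adjoint equation, which is the first of the three adjoint equations of [1]. Assume bounded smooth coefficients, a compact control set $U$, uniform irreducibility and a universal sensor (Conditions 3.1–3.3). Theorem 4.7 states that $\bar u$ is optimal if and only if

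$$\mathcal H_t(\bar u_t)=\min_{u\in U}\mathcal H_t(u)\qquad\text{and}\qquad \bar{\mathbb E}[z_2(t)\mid\mathscr Y_t]=0\qquad\text{a.e., a.s.,}$$

where $\mathscr Y_t$ is the observation filtration. The first condition is the maximum principle of [1]. The second says that the controller gains nothing, to first order, by adding a drift to the observation before using it. It follows from the first when the coefficients are Lipschitz in the control and $\bar u$ is Lipschitz under shifts of the observation (Corollary 4.8). The theorem also characterizes minimizing sequences, so it is informative even when no optimal control exists.

The idea of the proof is as follows. A drift $\theta$ added to the observation acts on the filter as the potential $\langle\theta,h\rangle$. With a universal sensor, such potentials can make the filter of $\bar u$ imitate that of any competing control. The imitation is only approximate and may need a very large drift, but the resulting error is not amplified by the size of the drift. The second condition removes the extra cost of the drift, and the first then compares the two controls.

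Several ideas have precedents. Infinite-dimensional common noise has been used to restore uniqueness in mean field games [15, 16]; here the noise is supplied by the observation itself. Differentiating a Girsanov shift goes back to Bismut [17]. Feedback compensated by a change of measure is the device of asymptotic coupling [18, 19]. Our spike estimate is of the kind used for successive approximations in [20], and the term "universal" comes from kernel methods [21].

Section 2 contains analytic preliminaries and Section 3 formulates the problem. Section 4 proves the maximum principle. Section 5 gives an example and counterexamples.

We use the following notation. All Hilbert spaces are real and separable.

- $\mathscr L_2(V_1;H)$ is the space of Hilbert–Schmidt operators.
- $C_b^{2,1}(H;E)$ is the space of $C^2$ maps $\varphi$ for which $\sup|\varphi|$, $\sup|D\varphi|$, $\sup|D^2\varphi|$ and $\operatorname{Lip}(D^2\varphi)$ are finite. The norm is the largest of these numbers.
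- $\mathbb B$ is the closed unit ball of $C_b^{2,1}(H;\mathbb R)$, and $|\ell|_*=\sup_{\varphi\in\mathbb B}|\ell(\varphi)|$ for a linear functional $\ell$.
- $\mathcal M$ is the set of finite nonnegative Borel measures on $H$, and $\mu(\varphi)=\int\varphi\,d\mu$.
- $|\mu-\nu|_{BL}=\sup\{|\mu(F)-\nu(F)|:\ |F|\le1,\ \operatorname{Lip}F\le 1\}$.

## 2. Preliminaries

### 2.1. Test functions and measures

Write $\Delta_k\varphi(x)=\varphi(x+k)-\varphi(x)$.

**Lemma 2.1.** *A function $\varphi:H\to\mathbb R$ belongs to $\mathbb B$ if and only if*

$$|\Delta_{k_1}\cdots\Delta_{k_j}\varphi(x)|\le|k_1|\cdots|k_j|\qquad(0\le j\le3;\ x,k_i\in H). \tag{2.1}$$

*Under pointwise convergence, $\mathbb B$ is compact and metrizable. The map*

$$(\varphi,x,k,B)\mapsto D\varphi(x)k+\tfrac12\operatorname{tr}(B^*D^2\varphi(x)B)$$

*is continuous on $\mathbb B\times H\times H\times\mathscr L_2(V_1;H)$.*

*Proof.* The mean value theorem gives (2.1) for $\varphi\in\mathbb B$. Conversely, assume (2.1) and mollify $\varphi$ on a finite-dimensional subspace. The mollifications have derivatives up to order three bounded by $1$. Thus $\varphi$ has $C_b^{2,1}$ norm at most $1$ on every such subspace, and hence on $H$.

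The conditions (2.1) are closed under pointwise limits, which gives compactness. Equicontinuity gives metrizability. First and second directional derivatives are limits of difference quotients, uniformly on $\mathbb B$, and the series defining the trace converges uniformly on $\mathbb B$. This gives continuity in $\varphi$. The map is locally Lipschitz in the other variables, uniformly in $\varphi$. □

Fix a dense sequence $(\xi_i)$ in $H$. For $\sigma>0$, let $\chi_i^\sigma:H\to[0,1]$ be a smooth radial function equal to $1$ on $B(\xi_i,\sigma/2)$ and to $0$ outside $B(\xi_i,\sigma)$. Put

$$p_i^\sigma=\chi_i^\sigma\prod_{j<i}(1-\chi_j^\sigma),\qquad \bar p_N^\sigma=1-\sum_{i\le N}p_i^\sigma=\prod_{i\le N}(1-\chi_i^\sigma).$$

On any compact set, $\bar p_N^\sigma$ vanishes for large $N$. If $|F|\le1$ and $\operatorname{Lip}F\le1$, then

$$\Big|F-\sum_{i\le N}F(\xi_i)p_i^\sigma\Big|\le\sigma+\bar p_N^\sigma. \tag{2.2}$$

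The functions $p_i^\sigma$ and $\sigma+\bar p_N^\sigma$ lie in $C_b^{2,1}$. Therefore

$$|\rho-\mu|_{BL}\le C_{\sigma,N}|\rho-\mu|_*+2\mu(\sigma+\bar p_N^\sigma),\qquad\rho,\mu\in\mathcal M. \tag{2.3}$$

The next lemma will let us imitate a difference of two generators while keeping measures nonnegative.

**Lemma 2.2.** *Let $\mu\in\mathcal M$ have full support. Let $\ell$ be a linear functional on $C_b^{2,1}(H;\mathbb R)$ whose restriction to $\mathbb B$ is continuous for pointwise convergence. Then $\inf_{\nu\in\mathcal M}|\nu-\lambda\mu-\ell|_*$ decreases to $0$ as $\lambda\uparrow\infty$.*

*Proof.* Monotonicity follows by adding a multiple of $\mu$ to $\nu$. Let $\mathcal K$ be the convex cone $\{\nu-\lambda\mu:\nu\in\mathcal M,\lambda\ge0\}$. Since $\mathbb B$ is compact, convex and symmetric, the minimax theorem [22] gives

$$\inf_{\gamma\in\mathcal K}|\gamma-\ell|_*=\max_{\varphi\in\mathbb B}\inf_{\gamma\in\mathcal K}\big(\ell(\varphi)-\gamma(\varphi)\big).$$

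The inner infimum is $-\infty$ unless $\varphi\le0$ and $\mu(\varphi)\ge0$. By full support, this forces $\varphi=0$. □

### 2.2. Universal sensors

For $h\in C_b^{2,1}(H;V_2)$, let $\mathcal E(h)=\{\kappa+\langle\theta,h(\cdot)\rangle:\kappa\in\mathbb R,\ \theta\in V_2\}$.

**Definition 2.3.** The sensor $h$ is *universal* if every bounded Lipschitz $F:H\to\mathbb R$ admits a constant $K$ with the following property. For each compact $\mathcal K\subset H$ and each $\varepsilon>0$, some $\hat F\in\mathcal E(h)$ satisfies $\sup_H|\hat F|<K$ and $\sup_{\mathcal K}|\hat F-F|<\varepsilon$.

Universality is preserved by adding channels and by multiplying $h$ by any nonzero constant. It therefore imposes no lower bound on the signal-to-noise ratio.

**Proposition 2.4.**

1. *Let $H=\mathbb R^d$, $V_2=L^2(\mathbb R^d)$, and let $G$ be a centered Gaussian density. The blurred image $h(x)=G(\cdot-x)$ of the point $x$ is a universal sensor.*
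2. *Let $(k_j)$ enumerate the finite rational combinations of an orthonormal basis of $H$. If $\beta_j>0$ and $\sum_j\beta_j^2(1+|k_j|)^6<\infty$, then $h(x)=(\beta_j\cos\langle k_j,x\rangle,\beta_j\sin\langle k_j,x\rangle)_j$ is universal.*
3. *Let $\dim V_2=\infty$. In the $C_b^{2,1}$-closure of the maps with finite-dimensional range, the universal sensors contain a dense $G_\delta$ set.*

*Proof.* 1) The space $\mathcal E(h)$ contains all convolutions $\theta*G$, and hence all real Schwartz functions with compactly supported Fourier transform. These are uniformly dense in $C_0(\mathbb R^d)$.

2) On a compact set, $F$ is uniformly close to its composition with a finite-dimensional coordinate projection. On that set, this composition agrees with a continuous function of the same coordinates which is bounded by $\sup|F|$ and $2\pi m$-periodic in each coordinate, for some integer $m$. Apply Fejér's theorem.

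3) For $\varphi\in C_b^{2,1}$, the set of $h$ with $\operatorname{dist}_\infty(\varphi,\mathcal E(h))<1/n$ is open. It is dense, since to a map with finite-dimensional range we can add $\varepsilon\varphi e$, with $e\ne0$ orthogonal to that range. Intersect these sets over all $n$ and all $\varphi=p_i^{1/j}$, and use (2.2). □

## 3. Statement of the problem

Under a reference probability $\mathbb P$, let $x_0$, $W_1$ and $y$ be independent. Here $x_0$ has an arbitrary law $\pi_0$ on $H$, and $W_1$, $y$ are cylindrical Brownian motions on $V_1$, $V_2$. Let $(\mathscr F_t)$ be the augmented filtration generated by all three, and $(\mathscr Y_t)$ the one generated by $y$.

A *control* is a $U$-valued, $(\mathscr Y_t)$-predictable process. We represent such processes as predictable Borel functionals of the coordinate paths of $y$.

**Condition 3.1.** *$(U,d)$ is a compact metric space, and $A$ generates a $C_0$-semigroup $S$ on $H$. The maps $a,b,g$ are deterministic and continuous on $[0,T]\times H\times U$, with values in $H$, $\mathscr L_2(V_1;H)$ and $\mathbb R$. The $C_b^{2,1}$ norms of $a(t,\cdot,u)$, $b(t,\cdot,u)$, $g(t,\cdot,u)$, $c$ and $h$ are at most $C_L$.*

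This condition is assumed throughout. The letter $C$ denotes constants depending only on $T$, $C_L$ and $\sup_{t\le T}|S(t)|$. Each control $u$ determines a unique mild solution $x^u$ of (1.2). We refer to [23] for this, for the standard moment estimates, and for Girsanov's theorem.

**Condition 3.2.** *For every $t\in(0,T]$ and every nonempty open $O\subset H$, we have $\inf_\alpha\mathbb P(x_t^\alpha\in O)>0$, where $\alpha$ ranges over deterministic controls.*

**Condition 3.3.** *The sensor $h$ is universal.*

For a bounded, $(\mathscr Y_t)$-predictable, $V_2$-valued process $\theta$, set

$$y_t^\theta=y_t-\int_0^t\theta_s\,ds,\qquad \frac{d\mathbb Q^\theta}{d\mathbb P}=\exp\Big(\int_0^T\langle\theta_s,dy_s\rangle-\frac12\int_0^T|\theta_s|^2ds\Big),$$

and write $\mathbb E_\theta$ for expectation under $\mathbb Q^\theta$. Under this measure, $(W_1,y^\theta)$ is an $(\mathscr F_t)$-Brownian motion, and $(x_0,W_1,y^\theta)$ has the $\mathbb P$-law of $(x_0,W_1,y)$. The density is $\mathscr Y_T$-measurable. Hence $(x_0,W_1)$ remains independent of $\mathscr Y_T$, and conditional expectations given $\mathscr Y_T$ do not depend on $\theta$. Given $\mathscr Y_T$, the state $x^u$ has the law of the state under the deterministic control $u(\cdot,y)$.

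Define the likelihood of a process $X$, and the unnormalized filter, by

$$\mathcal Z^\theta_{s,t}(X)=\exp\Big(\int_s^t\langle h(X_r),dy_r^\theta\rangle-\frac12\int_s^t|h(X_r)|^2dr\Big),$$

$$\rho_t^{u,\theta}(\varphi)=\mathbb E\big[\mathcal Z_{0,t}^\theta(x^u)\varphi(x_t^u)\mid\mathscr Y_T\big].$$

The filter is $(\mathscr Y_t)$-adapted and continuous in $L^1$ for $|\cdot|_{BL}$, and we take a predictable version. Put $Z_t^u=\mathcal Z_{0,t}^0(x^u)$ and $\rho^u=\rho^{u,0}$.

As in [1], the expectation in (1.1) is taken under $d\mathbb P^u=Z_T^u\,d\mathbb P$. Under this measure the process $W_2$ defined by (1.3) is a cylindrical Brownian motion. With $g_t^u=g(t,\cdot,u)$,

$$\mathcal J(u)=\mathbb E\Big[\int_0^T\rho_t^u(g_t^{u_t})\,dt+\rho_T^u(c)\Big],\qquad\mathcal J^*=\inf_u\mathcal J(u).$$

**Lemma 3.4.** *The laws of $x_t^\alpha$, for $t\in[0,T]$ and deterministic $\alpha$, form a tight family.*

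*Proof.* Start the Picard iteration at $S(t)x_0$. Its error tends to zero in $L^2$, uniformly in $(\alpha,t)$, so it suffices to treat each iterate.

For compact $\mathcal K\subset H$, the sets $\{S(r)a(t,x,u)\}$ and $\{S(r)b(t,x,u)\}$, with $r,t\in[0,T]$, $x\in\mathcal K$ and $u\in U$, are compact in $H$ and $\mathscr L_2(V_1;H)$. Suppose one iterate is tight. The two integrals defining the next have bounded second moments. Their components orthogonal to the first $j$ basis vectors tend to zero in $L^2$ as $j\to\infty$, uniformly in $(\alpha,t)$. Thus the next iterate is tight. □

**Proposition 3.5.** *Suppose that the restriction of $b$ to a closed subspace $V'\subset V_1$ is a constant operator $b_0$. Suppose that, for every $\delta>0$, the vectors $\int_0^\delta S(\delta-s)b_0k(s)\,ds$, $k\in L^2(0,\delta;V')$, are dense in $H$. Then Condition 3.2 holds for every initial law.*

*Proof.* Let $B(\xi,2r)\subset O$, and fix $\delta<t$. Choose a compact $\mathcal K$ with $\mathbb P(x^\alpha_{t-\delta}\in\mathcal K)\ge3/4$ for all $\alpha$. There are finitely many $k_j$ such that every $x\in\mathcal K$ satisfies

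$$\Big|S(\delta)x+\int_0^\delta S(\delta-s)b_0k_j(s)\,ds-\xi\Big|<r$$

for some $j$. On $[t-\delta,t]$, give $W_1$ the Girsanov drift $k_j$ with the first index suited to $x^\alpha_{t-\delta}$, and no drift if $x^\alpha_{t-\delta}\notin\mathcal K$.

Under the new measure, the remaining two integrals over $[t-\delta,t]$ have second moment at most $C\delta$. If $\delta$ is small, $x_t^\alpha\in O$ therefore has new probability at least $1/2$. Cauchy–Schwarz gives $\mathbb P(x_t^\alpha\in O)\ge\frac14\exp(-\max_j|k_j|_{L^2}^2)$. □

## 4. Maximum principle

For $u,u'\in U$, put

$$L_t^u\varphi(x)=D\varphi(x)a(t,x,u)+\tfrac12\operatorname{tr}\big(b(t,x,u)^*D^2\varphi(x)b(t,x,u)\big),\qquad L_t^{u,u'}=L_t^u-L_t^{u'}.$$

The operator $A$ is omitted because it cancels in all differences. For $\varphi\in\mathbb B$, the function $L_t^u\varphi$ is bounded by $C$ and is $C$-Lipschitz. From now on, "predictable" refers to $(\mathscr Y_t)$.

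### 4.1. Variational identities

Fix a bounded predictable $\theta$, a control $\alpha$ and $\lambda\ge0$. Let $X^{s,x}$ solve (1.2) with control $\alpha$ and $X_s^{s,x}=x$. Let $\gamma_t$ be predictable with values in $K_1\mathbb B$, and let $\Gamma$ be $\mathscr Y_T$-measurable with values in $K_2\mathbb B$. Define

$$\Phi_s(x)=\int_s^Te^{-\lambda(t-s)}\mathcal Z^\theta_{s,t}(X^{s,x})\gamma_t(X_t^{s,x})\,dt+e^{-\lambda(T-s)}\mathcal Z^\theta_{s,T}(X^{s,x})\Gamma(X_T^{s,x}).$$

We call $\psi_s(x)=\mathbb E_\theta[\Phi_s(x)\mid\mathscr Y_s]$ the *field* with data $(\gamma,\Gamma)$ and discount $\lambda$.

**Lemma 4.1.** *The field has a predictable version with values in $C(K_1/(1+\lambda)+K_2)\mathbb B$, and it is continuous in probability in $s$. For $\mathscr F_s$-measurable $\xi$,*

$$\psi_s(\xi)=\mathbb E_\theta[\Phi_s(\xi)\mid\mathscr F_s]. \tag{4.1}$$

*Moreover, $\psi$ is also the field with data $(\gamma-\lambda\psi,\Gamma)$ and discount $0$.*

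*Proof.* We use the chain rule for differences. For $F\in C_b^{2,1}$ and $1\le j\le3$, the $j$th difference of $x\mapsto F(X(x))$ is bounded by a constant times $\sum\prod_I\max|\Delta_IX|$. The sum is over partitions of $\{1,\dots,j\}$, the product is over their blocks, and the maximum is over the corresponding faces of the parallelepiped. This follows by interpolating $X$ multilinearly between the vertices and differentiating.

Induction on $j$, with the Burkholder and Gronwall inequalities, gives

$$\mathbb E_\theta\big[|\Delta_{k_1}\cdots\Delta_{k_j}X_t^{s,x}|^p\mid\mathscr F_s\big]\le C_p\prod_i|k_i|^p,\qquad p\ge2.$$

The same bound follows for $\log\mathcal Z^\theta_{s,t}(X^{s,x})$. It then follows for the likelihood itself, which has bounded conditional moments of all orders. None of these constants depends on $\theta$.

Thus $\psi_s$ satisfies (2.1), with the stated factor, on a countable dense subgroup of $H$. Extend it by continuity and apply Lemma 2.1.

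For fixed $x$, the flow property and the preceding estimates show that $s\mapsto\Phi_s(x)$ is continuous in $L^2$. The filtration $(\mathscr Y_s)$ is continuous. Hence $\psi$ is continuous in probability and has a predictable version.

The variable $\Phi_s(x)$ depends only on $y$ and the increments of $W_1$ after $s$. This gives (4.1) for constant $\xi$, then for simple $\xi$, and then in general. The last assertion follows from (4.1), the flow property and the identity $e^{-\lambda(t-s)}=1-\lambda\int_s^te^{-\lambda(t-r)}dr$. □

**Lemma 4.2.** *Let $\psi$ be the field above, with discount $0$.*

*1) For any control $\beta$, the filter $\mu=\rho^{\beta,\theta}$ satisfies*

$$\mathbb E_\theta\Big[\int_0^T\mu_t(\gamma_t)dt+\mu_T(\Gamma)\Big]=\pi_0(\psi_0)+\mathbb E_\theta\int_0^T\mu_t(L_t^{\beta_t,\alpha_t}\psi_t)\,dt. \tag{4.2}$$

*2) Let $\kappa$ be real, bounded and predictable. Put $f_t=\kappa_t+\langle\theta_t,h\rangle$ and $\rho_t=\exp(\int_0^t\kappa_s\,ds)\rho_t^\alpha$. Then*

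$$\mathbb E_\theta\Big[\int_0^T\rho_t(\gamma_t)dt+\rho_T(\Gamma)\Big]=\pi_0(\psi_0)+\mathbb E_\theta\int_0^T\rho_t(f_t\psi_t)\,dt. \tag{4.3}$$

*Proof.* 1) Partition $[0,T]$ into intervals $[s,t]$ of length $\delta$. On each one, let $X^\alpha$ and $X^\beta$ be the solutions with the two controls, both starting from $x_s^\beta$. Write $Z_r^\alpha,Z_r^\beta$ for their likelihoods $\mathcal Z^\theta_{s,r}$. By (4.1) and telescoping, the left side of (4.2) minus $\pi_0(\psi_0)$ equals

$$\sum_{[s,t]}\Big(\mathbb E_\theta\big[\mathcal Z^\theta_{0,s}(x^\beta)\big(Z_t^\beta\psi_t(X_t^\beta)-Z_t^\alpha\psi_t(X_t^\alpha)\big)\big]+O(\delta^{3/2})\Big). \tag{4.4}$$

The remainder accounts for the running terms. Here and below, remainders are estimated in every $L^p(\mathbb Q^\theta)$, $p<\infty$.

Let $(X,Z)$ be either pair. Put $\mathscr G=\mathscr F_s\vee\mathscr Y_T$, $X_r^0=S(r-s)x_s^\beta$ and $R_r=X_r-X_r^0$. Then $R_r=O(\delta^{1/2})$ and $\mathbb E_\theta[R_r\mid\mathscr G]=O(\delta)$. Write $Z_t=Z^0e^N$, where $Z^0=\mathcal Z^\theta_{s,t}(X^0)=1+O(\delta^{1/2})$ is $\mathscr G$-measurable and

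$$N=\int_s^t\langle h(X_r)-h(X_r^0),dy_r^\theta\rangle+O(\delta^{3/2})=O(\delta).$$

Taylor's formula gives $\mathbb E_\theta[h(X_r)-h(X_r^0)\mid\mathscr G]=O(\delta)$. Conditioning on $\mathscr G$ only integrates out the later increments of $W_1$. The stochastic Fubini theorem therefore gives $\mathbb E_\theta[N\mid\mathscr G]=O(\delta^{3/2})$.

Expand the $\mathscr G$-measurable function $\psi_t$ at $X_t^0$ and use the conditional Itô isometry. We obtain

$$\mathbb E_\theta[Z_t\psi_t(X_t)\mid\mathscr G]=Z^0\psi_t(X_t^0)+\int_s^t\mathbb E_\theta[I_r\mid\mathscr G]\,dr+O(\delta^{3/2}),$$

$$I_r=D\psi_t(X_t^0)S(t-r)a+\tfrac12\operatorname{tr}\big((S(t-r)b)^*D^2\psi_t(X_t^0)S(t-r)b\big),$$

where $a,b$ are evaluated at time $r$, at $X_r$ and at the relevant control.

The term $Z^0\psi_t(X_t^0)$ cancels in (4.4). The variables $I_r$ are bounded. For fixed $r$, as $\delta\to0$, Lemmas 2.1 and 4.1 show that they converge in probability to $L_r^{\beta_r}\psi_r(x_r^\beta)$ and $L_r^{\alpha_r}\psi_r(x_r^\beta)$, respectively. Dominated convergence proves (4.2).

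2) Since $dy=dy^\theta+\theta\,dt$,

$$\rho_t(\varphi)=\mathbb E\Big[\mathcal Z^\theta_{0,t}(x^\alpha)\,e^{\int_0^tf_s(x_s^\alpha)ds}\varphi(x_t^\alpha)\,\Big|\,\mathscr Y_T\Big]. \tag{4.5}$$

Insert $e^{\int_0^tf}=1+\int_0^tf_se^{\int_0^sf}ds$ and apply (4.1). □

### 4.2. Adjoint processes and variational inequalities

Let $\bar u$ be any control. Bars denote its state, likelihood, filter and physical expectation. Let $v$ be the field with $\alpha=\bar u$, $\theta=0$, discount $0$ and data $(g_t^{\bar u_t},c)$. It is the cost of continuing with $\bar u$ from a given state, that is, the adjoint state of the Zakai equation (cf. [6]).

By (4.1) and Bayes' formula,

$$z(t):=v_t(\bar x_t)=\bar{\mathbb E}\Big[\int_t^Tg(s,\bar x_s,\bar u_s)ds+c(\bar x_T)\,\Big|\,\mathscr F_t\Big].$$

Martingale representation under $\mathbb P$ and Itô's formula give the scalar adjoint equation

$$dz=-g(t,\bar x_t,\bar u_t)\,dt+\langle z_1,dW_1\rangle+\langle z_2,dW_2\rangle,\qquad z(T)=c(\bar x_T).$$

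The process $z_2$ is that of [1, (4.32)]. Equivalently,

$$d(\bar Zz)=-\bar Zg\,dt+\bar Z\langle z_1,dW_1\rangle+\bar Z\langle z_2+z\,h(\bar x),dy\rangle. \tag{4.6}$$

Since $z$ is bounded, $\mathbb E\int_0^T|\bar Zz_2|^2dt\le C$.

Define the *conditional Hamiltonian* and the *residual* of $\bar u$ by

$$\mathcal H_t(u)=\bar{\mathbb E}\big[L_t^uv_t(\bar x_t)+g(t,\bar x_t,u)\mid\mathscr Y_t\big],$$

$$\mathcal R(\bar u)=\bar{\mathbb E}\int_0^T\Big(\mathcal H_t(\bar u_t)-\min_{u\in U}\mathcal H_t(u)+\big|\bar{\mathbb E}[z_2(t)\mid\mathscr Y_t]\big|\Big)dt.$$

We also use predictable versions of the unnormalized quantities

$$G_t^u=L_t^{u,\bar u_t}v_t+g_t^u-g_t^{\bar u_t},\qquad\Lambda_t=-\min_{u\in U}\bar\rho_t(G_t^u)\ge0,\qquad\zeta_t=\mathbb E[\bar Z_tz_2(t)\mid\mathscr Y_t].$$

They satisfy

$$\mathcal R(\bar u)=\mathbb E\int_0^T(\Lambda_t+|\zeta_t|)\,dt,\qquad\mathbb E\int_0^T(\Lambda_t+|\zeta_t|)^2dt\le C. \tag{4.7}$$

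For every control $u$, identity (4.2) gives

$$\mathcal J(u)-\mathcal J(\bar u)=\mathbb E\int_0^T\rho_t^u(G_t^{u_t})\,dt. \tag{4.8}$$

We use two kinds of variation. In a *spike variation*, $u$ agrees with $\bar u$ outside an interval $I$ of length $\varepsilon$. Then $\mathbb E|\rho_t^u-\bar\rho_t|_{BL}\le C\varepsilon^{1/2}$ on $I$, so

$$\mathcal J(u)-\mathcal J(\bar u)=\bar{\mathbb E}\int_I\big(\mathcal H_t(u_t)-\mathcal H_t(\bar u_t)\big)dt+O(\varepsilon^{3/2}). \tag{4.9}$$

For a *shift variation*, let $\theta$ be a predictable step process with $|\theta|\le1$, and let $|\varepsilon|\le1$. Solving successively on its intervals shows that $y\mapsto y^{\varepsilon\theta}$ has a nonanticipating Borel inverse. Hence there is a control $\bar u^{\varepsilon\theta}$ with $\bar u^{\varepsilon\theta}(y^{\varepsilon\theta})=\bar u(y)$. Put $\Phi=\int_0^Tg(t,\bar x_t,\bar u_t)dt+c(\bar x_T)$. Computing the cost under $\mathbb Q^{\varepsilon\theta}$ gives

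$$\begin{aligned}\mathcal J(\bar u^{\varepsilon\theta})&=\mathbb E_{\varepsilon\theta}\big[\mathcal Z^{\varepsilon\theta}_{0,T}(\bar x)\Phi\big]
=\bar{\mathbb E}\Big[\exp\Big(\varepsilon\int_0^T\langle\theta,dW_2\rangle-\frac{\varepsilon^2}2\int_0^T|\theta|^2dt\Big)\Phi\Big]\\&=\mathcal J(\bar u)+\varepsilon\,\mathbb E\int_0^T\langle\theta_t,\zeta_t\rangle\,dt+O(\varepsilon^2).\end{aligned} \tag{4.10}$$

The remainders in (4.9) and (4.10) are uniform in the controls and in $\theta$.

**Remark 4.3.** Wu and Yang [1, (4.53)] expand the left side of (4.9), up to $o(\varepsilon)$, with the integrand $\delta H+\frac12\langle P\delta b,\delta b\rangle$. Here $H$ is their Hamiltonian and $P$ their second-order adjoint process. That expansion does not use optimality. Compare the two expansions at Lebesgue points, localizing the variation to observable events. Whenever both settings apply, this gives

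$$\mathcal H_t(u)-\mathcal H_t(\bar u_t)=\bar{\mathbb E}\big[\delta H+\tfrac12\langle P\delta b,\delta b\rangle\mid\mathscr Y_t\big].$$

Thus $\Lambda=0$ is their condition (4.57). Our proofs do not use this identification.

**Proposition 4.4.** *For every $\bar u$, some spike or shift variation $u$ satisfies $\mathcal J(u)\le\mathcal J(\bar u)-\mathcal R(\bar u)^3/C$.*

*Proof.* Let $R_1=\mathbb E\int\Lambda\,dt$ and $R_2=\mathbb E\int|\zeta|\,dt$. Both are at most $C$.

Suppose $R_1>0$. Select a predictable minimizer of $\mathcal H_t$ and divide $[0,T]$ into $n$ equal intervals. By (4.9), the cost changes of the $n$ corresponding spikes sum to at most $-R_1+Cn^{-1/2}$. With $n=\lceil(2C/R_1)^2\rceil$, one spike lowers the cost by at least $R_1/(2n)\ge R_1^3/C$, after enlarging $C$.

Suppose $R_2>0$. Choose a step process with $|\theta|\le1$ and $\mathbb E\int\langle\theta,\zeta\rangle dt\le-R_2/2$. In (4.10), take $\varepsilon$ to be a small multiple of $R_2$. The cost decreases by at least $R_2^2/C$.

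Use the better of the two variations. □

### 4.3. Steering the filter

Given $\bar u$ and bounded predictable $\kappa,\theta$, write

$$f_t=\kappa_t+\langle\theta_t,h\rangle,\qquad m_t=\exp\int_0^t\kappa_s\,ds,\qquad\rho_t=m_t\bar\rho_t. \tag{4.11}$$

Let $u$ be a competing control, and apply it to the shifted observation:

$$\beta=u(y^\theta),\qquad\mu=\rho^{\beta,\theta}=\rho^u(y^\theta). \tag{4.12}$$

The $\mathbb Q^\theta$-law of $(\beta,\mu)$ is the $\mathbb P$-law of $(u,\rho^u)$, whatever $\theta$ is. We want $\rho$ to follow $\mu$. For $\lambda\ge0$, define the error functional

$$e_t(\varphi)=\rho_t\big((f_t+\lambda)\varphi\big)-\mu_t\big(L_t^{\beta_t,\bar u_t}\varphi+\lambda\varphi\big). \tag{4.13}$$

**Lemma 4.5.** *With $C$ independent of $\lambda,\kappa,\theta,u,\bar u$,*

$$\mathbb E_\theta\Big[(1+\lambda)\int_0^T|\rho_t-\mu_t|_*dt+|\rho_T-\mu_T|_*\Big]\le C\,\mathbb E_\theta\int_0^T|e_t|_*dt.$$

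*Proof.* Take $\mathbb B$-valued data $(\varphi,\Gamma)$. Let $\psi$ be the field for $\alpha=\bar u$ with data $((1+\lambda)\varphi,\Gamma)$ and discount $\lambda$. By Lemma 4.1, it takes values in $C\mathbb B$ and is the undiscounted field with data $((1+\lambda)\varphi-\lambda\psi,\Gamma)$. Subtracting (4.2) from (4.3) gives

$$\mathbb E_\theta\Big[(1+\lambda)\int_0^T(\rho_t-\mu_t)(\varphi_t)dt+(\rho_T-\mu_T)(\Gamma)\Big]=\mathbb E_\theta\int_0^Te_t(\psi_t)\,dt.$$

Choose $\varphi_t$ and $\Gamma$ measurably from a countable dense subset of $\mathbb B$, so that they nearly attain the norms. □

**Proposition 4.6.** *Assume Conditions 3.1–3.3. For each control $u$ and each $\varepsilon>0$, there are constants $\lambda,K_0$ with the following property. For every control $\bar u$ there are predictable $\kappa,\theta$ such that $|\kappa|+|\theta|\le K_0$ and*

$$\mathbb E_\theta\int_0^T|e_t|_*\,dt\le4\varepsilon.$$

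*Proof.* All choices in Steps 1–3 are independent of $\bar u$.

*Step 1. Approximation by point masses.* For $\nu\in\mathcal M$ and $u',u''\in U$, put

$$\ell_{t,\nu}^{u',u''}(\varphi)=\nu(L_t^{u',u''}\varphi+\lambda\varphi).$$

This functional is continuous on $\mathbb B$ by Lemma 2.1 and dominated convergence. In the norm $|\cdot|_*$, it is continuous in $(t,\nu,u',u'')$ and $(\lambda+C)$-Lipschitz in $\nu$ for $|\cdot|_{BL}$. Define

$$\Xi_{\lambda,N}(t,\nu)=\max_{u',u''\in U}\ \min_{w\in[0,N]^N}\Big|\sum_{i\le N}w_i\delta_{\xi_i}-\ell_{t,\nu}^{u',u''}\Big|_*\le(\lambda+C)\nu(1).$$

As $N\to\infty$, the minimum decreases to the distance from $\ell_{t,\nu}^{u',u''}$ to $\mathcal M$. This distance is at most $C\nu(1)$. If $\nu$ has full support, it decreases to $0$ as $\lambda\to\infty$, by Lemma 2.2. Dini's theorem makes both limits uniform in $(u',u'')$.

By Condition 3.2 and positivity of the likelihood, $\rho_t^u$ has full support a.s. for each $t>0$. Dominated convergence therefore lets us fix $\lambda$, and then $N$, with

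$$\mathbb E\int_0^T\Xi_{\lambda,N}(t,\rho_t^u)\,dt<\varepsilon.$$

Let $w(t,\nu,u',u'')$ be a Borel selection of the minimizer.

*Step 2. A delay.* Let $\tau>0$ and $t'=(t-\tau)^+$. For every $u''\in U$,

$$\Big|\sum_iw_i(t,\rho_{t'}^u,u_{t'},u'')\delta_{\xi_i}-\ell_{t,\rho_t^u}^{u_t,u''}\Big|_*\le\Upsilon_t, \tag{4.14}$$

where

$$\Upsilon_t=\Xi_{\lambda,N}(t,\rho_t^u)+2(\lambda+C)|\rho_t^u-\rho_{t'}^u|_{BL}+|\rho_t^u\circ L_t^{u_t,u_{t'}}|_*.$$

The filter is $L^1$-continuous, and $u_{t'}\to u_t$ in $dt\otimes d\mathbb P$-measure as $\tau\to0$. Fix $\tau$ so that $\mathbb E\int_0^T\Upsilon_t\,dt<\varepsilon$.

*Step 3. Bump functions and their approximation.* Fix $\sigma$ with $TN^2\sigma<\varepsilon$, and write $\chi_i=\chi_i^\sigma$. Put $\iota_i(t)=\inf_\alpha\mathbb E\chi_i(x_t^\alpha)$, over deterministic $\alpha$. This function is upper semicontinuous and positive for $t>0$. With $C_0=e^{C_L^2T}$, fix $r>0$ such that

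$$N\sum_{i\le N}\int_0^T\min\Big(1,\frac{2C_0re^{\lambda T}}{\iota_i(t)^2}\Big)dt<\varepsilon. \tag{4.15}$$

By universality and Lemma 3.4, there is a constant $K$ with the following property. For every $\varepsilon_1>0$ there are $\hat\chi_i=\kappa^i+\langle\theta^i,h\rangle$, $i\le N$, with $\sup|\hat\chi_i|<K$ and

$$\sup_{\alpha,t}\mathbb E\,\varpi(x_t^\alpha)^2<\varepsilon_1^2,\qquad\varpi=\sum_{i\le N}|\hat\chi_i-\chi_i|. \tag{4.16}$$

The number $\varepsilon_1$ will be fixed at the end. It is essential that $K$ does not depend on it.

*Step 4. Construction of the drift.* Given $\bar u$, set

$$w_i(t)=w_i\big(t,\rho_{t'}^u(y^\theta),u_{t'}(y^\theta),\bar u_t(y)\big),\qquad c_i(t)=\frac{w_i(t)}{\max(r,m_t\bar\rho_t(\chi_i))},$$

$$\kappa_t=-\lambda+\sum_ic_i(t)\kappa^i,\qquad\theta_t=\sum_ic_i(t)\theta^i,\qquad\dot m_t=\kappa_tm_t,\quad m_0=1.$$

These equations are solved successively on intervals of length $\tau$. On each interval, the delay makes $w_i(t)$ depend only on the part of $y^\theta$ already constructed and on $\bar u_t(y)$. The equation for $m$ is then a pathwise Lipschitz ordinary differential equation with a positive solution. It determines $\theta$, and hence $y^\theta$, on that interval.

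The resulting processes are predictable and $0\le c_i\le N/r$. This gives a bound $K_0$ independent of $\bar u$. Moreover,

$$f_t+\lambda=\sum_ic_i(t)\hat\chi_i,\qquad-\frac Nr\varpi\le f_t+\lambda\le\frac{N^2K}r. \tag{4.17}$$

*Step 5. The denominators are rarely truncated.* Write $\mathcal Z_t=\mathcal Z^\theta_{0,t}(\bar x)$ and $\rho^0=\rho^{\bar u,\theta}$. Conditional Cauchy–Schwarz gives

$$\iota_i(t)^2\le\mathbb E[\chi_i(\bar x_t)\mid\mathscr Y_T]^2\le\rho_t^0(\chi_i)\,\mathbb E[\mathcal Z_t^{-1}\mid\mathscr Y_T],$$

and $\mathbb E_\theta\mathcal Z_t^{-1}\le C_0$. Conditioning on $\mathscr Y_T$ in (4.16) gives $\mathbb E_\theta\varpi(\bar x_s)^2\le\varepsilon_1^2$. Hence

$$\mathbb E_\theta[\mathcal Z_t\varpi(\bar x_s)]\le C\varepsilon_1. \tag{4.18}$$

By (4.5), (4.17) and the inequality $e^{-a}\ge1-a$,

$$\rho_t(\chi_i)\ge e^{-\lambda T}\Big(\rho_t^0(\chi_i)-\frac Nr\,\mathbb E\Big[\mathcal Z_t\int_0^t\varpi(\bar x_s)ds\,\Big|\,\mathscr Y_T\Big]\Big).$$

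If $\rho_t(\chi_i)<r$, then either $\rho_t^0(\chi_i)\le2re^{\lambda T}$ or the subtracted term exceeds $r$. Markov's inequality yields

$$\mathbb Q^\theta\big(\rho_t(\chi_i)<r\big)\le\min\Big(1,\frac{2C_0re^{\lambda T}}{\iota_i(t)^2}\Big)+\frac{CN\varepsilon_1}{r^2}. \tag{4.19}$$

*Step 6. The error.* The measure $c_i\chi_i\rho_t$ is carried by $B(\xi_i,\sigma)$. Its mass is at most $w_i(t)$, with equality when $\rho_t(\chi_i)\ge r$. Therefore

$$\Big|(f_t+\lambda)\rho_t-\sum_iw_i(t)\delta_{\xi_i}\Big|_*\le\frac Nr\rho_t(\varpi)+N^2\sigma+N\sum_i\mathbf 1_{\{\rho_t(\chi_i)<r\}}.$$

By (4.5), (4.17) and (4.18), $\mathbb E_\theta\rho_t(\varpi)\le Ce^{N^2KT/r}\varepsilon_1$. Combine these bounds with (4.15), (4.19), and (4.14) evaluated at $y^\theta$. We get

$$\mathbb E_\theta\int_0^T|e_t|_*dt\le3\varepsilon+C\Big(\frac Nre^{N^2KT/r}+\frac{N^3}{r^2}\Big)\varepsilon_1.$$

Choose $\varepsilon_1$ so that the last term is less than $\varepsilon$. □

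### 4.4. The necessary and sufficient maximum principle

**Theorem 4.7.** *Assume Conditions 3.1–3.3. For every $\eta>0$ there is $C_\eta<\infty$ such that every control $\bar u$ satisfies*

$$\frac1C\,\mathcal R(\bar u)^3\le\mathcal J(\bar u)-\mathcal J^*\le\eta+C_\eta\,\mathcal R(\bar u)^{1/2}. \tag{4.20}$$

*Consequently, a sequence of controls $(u^n)$ is minimizing if and only if $\mathcal R(u^n)\to0$. A control $\bar u$ is optimal if and only if, for a.e. $t$, almost surely,*

$$\mathcal H_t(\bar u_t)=\min_{u\in U}\mathcal H_t(u) \tag{4.21}$$

*and*

$$\bar{\mathbb E}[z_2(t)\mid\mathscr Y_t]=0. \tag{4.22}$$

*Proof.* The lower bound follows from Proposition 4.4. For the upper bound, fix $u$ with $\mathcal J(u)<\mathcal J^*+\eta$. Fix $\sigma',N'$ such that

$$\mathbb E\int_0^T\rho_t^u(\sigma'+\bar p_{N'}^{\sigma'})\,dt<\eta.$$

Apply Proposition 4.6 with $\varepsilon=\eta/(1+C_{\sigma',N'})$, where $C_{\sigma',N'}$ is the constant in (2.3). These choices, and hence $K_0$, do not depend on $\bar u$. In the notation (4.11)–(4.13), Lemma 4.5 and (2.3) give

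$$\mathbb E_\theta\Big[|\rho_T-\mu_T|_*+\int_0^T\big(|e_t|_*+\lambda|\rho_t-\mu_t|_*+|\rho_t-\mu_t|_{BL}\big)dt\Big]\le C\eta. \tag{4.23}$$

Condition (4.6) on $\mathscr Y_T$. The process $Y_t=\bar\rho_t(v_t)$ has a continuous version satisfying

$$dY_t=-\bar\rho_t(g_t^{\bar u_t})\,dt+\langle\bar\rho_t(v_th)+\zeta_t,dy_t\rangle,\qquad Y_0=\mathcal J(\bar u),\quad Y_T=\bar\rho_T(c).$$

Apply the product rule to $m_tY_t$, and write $dy=dy^\theta+\theta\,dt$. The stochastic integral is a $\mathbb Q^\theta$-martingale, since its integrand lies in $L^2(dt\otimes d\mathbb P)$ and $d\mathbb Q^\theta/d\mathbb P\in L^2(\mathbb P)$. Thus

$$\mathcal J(\bar u)=\mathbb E_\theta\Big[\rho_T(c)+\int_0^T\big(\rho_t(g_t^{\bar u_t})-\rho_t(f_tv_t)-m_t\langle\theta_t,\zeta_t\rangle\big)dt\Big].$$

By (4.12) and (4.13),

$$\mathcal J(u)=\mathbb E_\theta\Big[\mu_T(c)+\int_0^T\mu_t(g_t^{\beta_t})\,dt\Big],$$

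$$\rho_t(f_tv_t)=e_t(v_t)+\mu_t(L_t^{\beta_t,\bar u_t}v_t)-\lambda(\rho_t-\mu_t)(v_t).$$

Subtracting the two costs gives the exact identity

$$\begin{aligned}\mathcal J(\bar u)-\mathcal J(u)={}&\mathbb E_\theta\Big[(\rho_T-\mu_T)(c)+\int_0^T\Big((\rho_t-\mu_t)\big(g_t^{\bar u_t}+G_t^{\beta_t}+\lambda v_t\big)-e_t(v_t)\Big)dt\Big]\\&-\mathbb E_\theta\int_0^Tm_t\big(\bar\rho_t(G_t^{\beta_t})+\langle\theta_t,\zeta_t\rangle\big)dt.\end{aligned}$$

The functions $c$ and $v_t$ lie in $C\mathbb B$, and $g_t^{\bar u_t}+G_t^{\beta_t}$ is bounded by $C$ and is $C$-Lipschitz. By (4.23), the first line is at most $C\eta$.

Put $M=d\mathbb Q^\theta/d\mathbb P$ and $X=\int_0^T(\Lambda_t+|\zeta_t|)dt$. The second line is at most $(1+K_0)e^{K_0T}\mathbb E[MX]$. By (4.7),

$$\mathbb E[MX]\le(\mathbb EX)^{1/2}(\mathbb EM^4)^{1/4}(\mathbb EX^2)^{1/4}\le C_\eta\,\mathcal R(\bar u)^{1/2}.$$

Rescaling $\eta$ proves (4.20). The other assertions follow by letting the residual, and then $\eta$, tend to zero. □

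In particular, starting from any control, let $u^{n+1}$ be the variation of $u^n$ given by Proposition 4.4. Then $\sum_n\mathcal R(u^n)^3<\infty$. Under Conditions 3.1–3.3, the costs therefore converge to the global infimum.

For controls that depend regularly on the observation, the classical condition alone is sufficient.

**Corollary 4.8.** *Assume Conditions 3.1–3.3, and let $a,b,g$ and their first $x$-derivatives be Lipschitz in $u$, uniformly in $(t,x)$. Suppose that, for every path $k(r)=(r\wedge t-r\wedge s)e$ with $0\le s<t\le T$ and $e\in V_2$,*

$$\mathbb E\Big(\int_0^Td\big(\bar u_r(y+\varepsilon k),\bar u_r(y)\big)dr\Big)^2=O(\varepsilon^2)\qquad(\varepsilon\to0). \tag{4.24}$$

*Then $\bar u$ is optimal if and only if (4.21) holds.*

*Proof.* Assume (4.21). Take $\theta=\mathbf 1_B\mathbf 1_{(s,t]}e$ with $B\in\mathscr Y_s$. The shift variation is $u^\varepsilon=\bar u(y+\varepsilon\mathbf 1_Bk)$.

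The supremum and Lipschitz constant of $G_r^{u_r^\varepsilon}$ are at most a constant times $d(u_r^\varepsilon,\bar u_r)$. Also $\bar\rho_r(G_r^{u_r^\varepsilon})\ge0$. Hence (4.8) gives, for some constant $C'$,

$$\mathcal J(u^\varepsilon)-\mathcal J(\bar u)\ge-C'\,\mathbb E\Big[\int_0^Td(u_r^\varepsilon,\bar u_r)dr\ \sup_{r\le T}\big(|Z_r^{u^\varepsilon}-\bar Z_r|+\bar Z_r|x_r^{u^\varepsilon}-\bar x_r|\big)\Big].$$

Since $u^\varepsilon\to\bar u$ in measure, the maximal inequality for stochastic convolutions and Gronwall's lemma show that the supremum tends to zero in $L^2$. By (4.24), the right side is $o(|\varepsilon|)$.

Using both signs of $\varepsilon$ in (4.10), we find $\mathbb E\int\langle\theta,\zeta\rangle dr=0$. Such $\theta$ span a dense subspace of the square-integrable predictable processes. Hence $\zeta=0$, and Theorem 4.7 applies. □

The theorem also has a consequence for large finite arrays of sensors. Let $\Pi_n$ be finite-rank orthogonal projections increasing to the identity of $V_2$. Write $\mathcal J_n,\mathcal R_n$ for the cost and residual when only $\Pi_ny$ is observed. The benchmark $\mathcal J^*$ remains the infimum with all channels available.

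**Corollary 4.9.** *Assume Conditions 3.1–3.3. For every $\eta>0$ there are $n_0$ and $C_\eta$ such that, for $n\ge n_0$, every control $\bar u$ based on $\Pi_ny$ satisfies*

$$\mathcal J_n(\bar u)\le\mathcal J^*+\eta+C_\eta\mathcal R_n(\bar u)^{1/2}.$$

*Proof.* Regard $\Pi_nh$ as a $V_2$-valued sensor whose other channels are pure noise. This changes neither $\mathcal J_n(\bar u)$ nor $\mathcal R_n(\bar u)$. Keep the competitor $u$ from the proof of Theorem 4.7. Since $\Pi_nh\to h$ boundedly and pointwise, its cost converges, and its filter converges in $L^1(dt\otimes d\mathbb P)$ for $|\cdot|_{BL}$. Also $\kappa^i+\langle\theta^i,\Pi_nh\rangle\to\hat\chi_i$ uniformly.

The parameters in that proof and in Proposition 4.6 were fixed by finitely many strict inequalities, all stable under these convergences. Universality was used only to obtain (4.16). The same parameters therefore work for all large $n$. □

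## 5. Examples

**Example 5.1.** Let $\mathcal O\subset\mathbb R^n$, $n\le3$, be bounded with smooth boundary. With Dirichlet boundary conditions, consider the controlled sine-Gordon equation

$$d\dot w=(\Delta w+a_1(u)\sin w)\,dt+b_1(u)\sin w\,dB+b_0\,dW'.$$

Here $B$ is a scalar Brownian motion, $W'$ is an independent cylindrical one, and $b_0$ is Hilbert–Schmidt with dense range in $L^2(\mathcal O)$. Take

$$g=g_1(u)+\int_{\mathcal O}(1-\cos w),\qquad c=\int_{\mathcal O}\cos w,$$

where $a_1,b_1,g_1$ are continuous on a compact metric space $U$, which may be finite. On $H=H_0^1\times L^2$, use the sensor of Proposition 2.4(2), with any nonzero amplitude.

The embedding $H_0^1\subset L^6$ gives Condition 3.1. A free wave whose velocity vanishes on $\mathcal O$ throughout a time interval is zero. By duality, this gives the density required in Proposition 3.5. Hence (4.21) and (4.22) characterize the optimal controls of this nonconvex problem.

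The next result shows that infinitely many channels are needed for a statement valid for all coefficients, when $H$ is infinite-dimensional.

**Theorem 5.2.** *Let $V_2$ be finite-dimensional with $\dim V_2<\dim H$, and let $h\in C_b^{2,1}(H;V_2)$ be arbitrary. There are an initial law and coefficients satisfying Conditions 3.1 and 3.2 for which a constant control satisfies (4.21) and (4.22) but is not optimal.*

*Proof.* Choose $x^*$ where the rank of $Dh$ is maximal. The rank is constant near $x^*$ and the kernel is nontrivial. In a constant-rank chart, $h$ is invariant under a small nonzero translation. We obtain a ball $B$ centered at $x^*$ and a continuous map $\Psi:B\to H\setminus B$ with $h\circ\Psi=h$.

Let $\nu$ be a probability measure with full support, and let $\pi_0$ be the normalization of $\nu+\Psi_\#(\nu|_B)$. Choose $F\in C_b^{2,1}$ with $|F|\le1$, $F=1$ outside $B$, and $F(x^*)=-1$. Take $U=\{0,1\}$, $A=0$, $b=0$, $c=0$, and

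$$g(x,u)=uF(x),\qquad a(x,u)=-\frac{ku\,(x-x^*)}{\sqrt{1+|x-x^*|^2}},\qquad k>0.$$

Let $(\phi_s)$ be the flow of homeomorphisms generated by $a(\cdot,1)$. A deterministic control gives $x_t=\phi_s(x_0)$ for some $s\in[0,T]$. For nonempty open $O$, the function $s\mapsto\pi_0(\phi_s^{-1}O)$ is positive and lower semicontinuous. Thus Condition 3.2 holds.

For $\bar u=0$, we have $v=0$ and $z_2=0$. The filter has density $E_t(x)=\exp(\langle h(x),y_t\rangle-t|h(x)|^2/2)$ with respect to $\pi_0$. Since $E_t\circ\Psi=E_t$, the quantity $\mathcal H_t(1)-\mathcal H_t(0)$ is a positive multiple of

$$\int_HFE_t\,d\nu+\int_BE_t\,d\nu\ge\int_{H\setminus B}E_t\,d\nu>0.$$

So both conditions hold, and $\mathcal J(0)=0$. Under the control $u=1$, however, $x_t\to x^*$ as $k\to\infty$ for every $t>0$. Hence $\mathcal J(1)\to-T$. □

**Remark 5.3.** Condition 3.2 cannot simply be omitted. Take $H=\mathbb R$, $x_0=0$, $A=b=g=0$, $a=u\in[-1,1]$ and $c=\cos$. For every sensor, $\bar u=0$ has zero residual, yet it maximizes the nonconstant cost.

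## 6. Conclusion

For a uniformly irreducible evolution system with bounded smooth coefficients and a compact control set, a universal sensor turns two local conditions into an exact test of global optimality. The same conditions detect minimizing sequences. The sensor may be arbitrarily weak, but on an infinite-dimensional state space no finite-dimensional sensor has this property for all problems.

We have not determined whether (4.22) follows from (4.21) for controls without the regularity (4.24). The proof gives no explicit bound on $C_\eta$ and does not assert that an optimal control exists. Random or unbounded coefficients and controlled sensors, which the necessary condition of [1] allows, are not covered, and neither is correlated noise.
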